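\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Epot}{\mathcal{E}_{\mathrm{pot}}}
\newcommand{\rpiv}{\rho_{\mathrm{piv}}}

\begin{document}

\title{The Optimal Linear Rate at the Step Size of ISTA and FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
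ISTA and FISTA minimize a composite function by forward--backward steps of size $s\le 1/L$. We ask how fast any deterministic method built from steps of size at most $s$ can converge when the smooth part is $\mu$-strongly convex. We determine the optimal linear factor $\rho_s$ exactly, for all $0<\mu<L$ and $s>0$, by constructing a hard instance and a method that matches it. At the usual step size, $\rho_{1/L}=1-\sqrt{3\mu/L}+O(\mu/L)$, for the squared distance, the objective value and the squared proximal subgradient norm alike. The previous upper and lower bounds had $2$ and $4$ in place of $3$. The optimal factor $(1-\sqrt{\mu/L})^2$ of smooth minimization is attainable if and only if $s\ge(2-\sqrt{\mu/L})/L$. We also find the exact limit of what the pivotal inequality of Li, Shi and Yuan can prove. It is $1-\sqrt{2\mu/L}+O(\mu/L)$, even with unrestricted steps. The optimal method passes this limit through a Lyapunov function that gives unequal weights to the smooth and nonsmooth parts.
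\end{abstract}

\section{Introduction}

Many inverse problems in signal and image processing are solved by minimizing a smooth data-fitting term plus a nonsmooth regularizer. Least squares with an $\ell_1$ penalty is the standard example. We consider the general problem
\[
\min_{x\in\R^d}\ \Phi(x):=f(x)+g(x),
\]
where $f$ is $L$-smooth and $\mu$-strongly convex, $g$ is convex, and $q:=\mu/L\in(0,1)$. The iterative shrinkage-thresholding algorithm (ISTA) repeats the map
\[
y\longmapsto y-sG_s(y)=\prox_{sg}\big(y-s\nabla f(y)\big),\qquad 0<s\le 1/L,
\]
and FISTA \citep{beck} applies this map at extrapolated points. \citet{lsy} analyze both methods using the quadratic growth of $\Phi$ and what they call the pivotal inequality,
\begin{equation}\label{eq:pivotal}
\Phi(y-sG_s(y))\le\Phi(w)+\ip{G_s(y)}{y-w}-\Big(s-\frac{s^2L}{2}\Big)\|G_s(y)\|^2-\frac\mu2\|y-w\|^2 .
\end{equation}
For FISTA they bound the objective gap and $\|G_s\|^2$ by $O(\rho^k)$, with the factor $\rho=(1+\sqrt{\mu s}/4)^{-1}$.

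\paragraph{The role of the step size}
Other methods have better guarantees. With steps at most $1/L$, the best factor we know of is that of \citet{ushiyama},
\begin{equation}\label{eq:rpiv}
\rpiv:=\frac{1-q}{1+\sqrt{q(2-q)}}=1-\sqrt{2q}+O(q),
\end{equation}
and its proof uses a two-point form of \eqref{eq:pivotal}. \citet{proxitem} reach the factor $(1-\sqrt q)^2$, which is optimal even when $g=0$. Their step size tends to $1/\sqrt{\mu L}$, which is far longer than that of ISTA on an ill-conditioned problem.

Is the gap between $\sqrt{2q}$ and $\sqrt{4q}$ a weakness of the pivotal inequality, or is it the price of a short step? We show that each accounts for part of it, and that the dividing line is $\sqrt{3q}$. Table~\ref{tab} evaluates the exact factors.

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
\toprule
$q$ & FISTA bound of & limit of the pivotal & optimum for & optimum for\\
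 & \citet{lsy} & inequality, $\rpiv$ & steps $\le1/L$ & arbitrary steps\\
\midrule
$10^{-1}$ & 0.9267 & 0.6268 & 0.5181 & 0.4675\\
$10^{-2}$ & 0.9756 & 0.8676 & 0.8334 & 0.8100\\
$10^{-3}$ & 0.9922 & 0.9562 & 0.9459 & 0.9378\\
\bottomrule
\end{tabular}
\caption{Linear factors per iteration. The FISTA bound is evaluated at $s=1/L$.}
\label{tab}
\end{table}

\subsection{Main contributions}

We study all deterministic methods made of forward--backward steps
\begin{equation}\label{eq:fb}
x_k=\prox_{s_kg}\big(v_k-s_k\nabla f(y_k)\big),\qquad 0<s_k\le s,
\end{equation}
where $y_k$, $v_k$ and $s_k$ may depend arbitrarily on the past. This covers ISTA, FISTA with any momentum or restart rule, and inertial methods with two extrapolated points \citep{liang}.

\paragraph{The exact rate for every step size}
Two scalar inequalities define a number $\rho_s$ (Definition~\ref{def:adm}). No method can guarantee to reduce the squared distance to the minimizer below $\rho_s^N$ times its initial value in $N$ steps. A method with constant coefficients achieves $O(\rho_s^N)$. For $q\le sL\le2$,
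\[
\rho_s=1-2\sqrt{\mu\Big(s-\frac{s^2L}{4}\Big)}+O(\mu s).
\]
At $s=1/L$ we give $\rho_s$ and the method in algebraic form. There the factor lies strictly between $(1-\sqrt q)^2$ and $\rpiv$ for every $q\in(0,1)$.

\paragraph{A sharp threshold for the smooth rate}
We prove that $\rho_s=(1-\sqrt q)^2$ if and only if
\[
s\ \ge\ s^\star:=\frac{2-\sqrt q}{L}.
\]
This is exactly the step size of the triple momentum method \citep{tmm}. Below it, a nonsmooth term makes the problem strictly harder.

\paragraph{The limit of the pivotal inequality}
An analysis that uses only the pivotal inequality and the strong convexity of $\Phi$ cannot give a factor below $\rpiv$, whatever the method and its step sizes. The factor \eqref{eq:rpiv} is therefore the exact limit of this technique.

\subsection{Related works and organization}

The classical factor for accelerated methods is $1-\sqrt q$ \citep{nesterov}, and the true worst case of Nesterov's method is $1-\frac43\sqrt q+o(\sqrt q)$ \citep{pokutta}. For composite problems, the constant $\sqrt2$ appears in \citet{adr} and \citet{ushiyama}.\footnote{In the notation of \citet[Algorithm 1]{ushiyama}, the step size for a convex regularizer simplifies to $(L+\mu A_k/(A_{k+1}-A_k))^{-1}\le1/L$.} In the smooth case, $(1-\sqrt q)^2$ is attained by \citet{tmm} and \citet{item}, and \citet{dt} prove the matching lower bound. \citet{proxitem} extend these two methods to composite problems. They remark that the proximal operator has to be moved away from the usual point $y-\nabla f(y)/L$, and our threshold shows that a longer step is indeed necessary. Their lower bound takes $g=0$, so it does not depend on the step size. Without strong convexity, \citet{optista} give exact bounds for composite minimization with free steps and for proximal minimization with prescribed steps.

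Several of our tools are borrowed. The resisting oracle is due to \citet{ny}. Our hard functions are chains of affine pieces in the manner of \citet{dt} and \citet{optista}, smoothed as in \citet{gn}. The new feature is that $f$ and $g$ share every direction of the chain. Lemma~\ref{lem:pot} is the weighted off-by-one inequality of \citet{lrp}, applied to each of the two functions. Designing a method from such an inequality follows the synthesis approach of \citet{ls} and \citet{se}. Here the two weights are obtained as Lagrange multipliers of the hardest instance.

Section~\ref{sec:prelim} defines the class of methods and the number $\rho_s$. Section~\ref{sec:ineq} proves the inequalities that replace \eqref{eq:pivotal}. Section~\ref{sec:lower} contains both lower bounds. Section~\ref{sec:upper} presents the optimal method and the main theorem, and Section~\ref{sec:concl} discusses what remains open.

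\section{Preliminaries}\label{sec:prelim}

Throughout, $0<\mu<L$ and $\ell:=1/(L-\mu)$. For a factor $\rho$ we write $\eps:=1-\rho$.

\begin{defn}
Let $\mathcal F^0$ be the class of convex functions $\R^d\to\R$. Let $\mathcal S^1_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Equivalently, $f\in\mathcal S^1_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex with $(1/\ell)$-Lipschitz gradient. For $f\in\mathcal S^1_{\mu,L}$ and $g\in\mathcal F^0$, let $x^\star$ be the minimizer of $f+g$, and set
\[
\prox_{sg}(y)=\arg\min_x\Big\{g(x)+\frac{\|x-y\|^2}{2s}\Big\},\quad P_s(y)=\prox_{sg}(y-s\nabla f(y)),\quad G_s(y)=\frac{y-P_s(y)}s .
\]
\end{defn}

\begin{theorem}[see \citealp{nesterov,bc}]\label{thm:basic}
Let $\phi,h\in\mathcal F^0$ and $f\in\mathcal S^1_{\mu,L}$.
\begin{itemize}
\item[(a)] If $\nabla\phi$ is $(1/\ell)$-Lipschitz, then $\phi(y')\ge\phi(y)+\ip{\nabla\phi(y)}{y'-y}+\frac\ell2\|\nabla\phi(y')-\nabla\phi(y)\|^2$.
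\item[(b)] The function $y\mapsto\min_u\{h(u)+\frac1{2\ell}\|u-y\|^2\}$ is convex. Its gradient is $(y-\prox_{\ell h}(y))/\ell$, which is $(1/\ell)$-Lipschitz and belongs to $\partial h(\prox_{\ell h}(y))$.
\item[(c)] The map $y\mapsto y-s\nabla f(y)$ is Lipschitz with constant $\max\{|1-\mu s|,|1-Ls|\}$, and so is $P_s$.
\end{itemize}
\end{theorem}

For $s\le1/L$, part (c), strong convexity and \eqref{eq:pivotal} give
\begin{equation}\label{eq:criteria}
\begin{gathered}
\mu\|x-x^\star\|\le\|G_s(x)\|\le\frac2s\|x-x^\star\|,\\
\Phi(x)-\Phi(x^\star)\ge\frac\mu2\|x-x^\star\|^2,\qquad
\Phi(P_s(x))-\Phi(x^\star)\le\frac1{2s}\|x-x^\star\|^2 .
\end{gathered}
\end{equation}
So the three error measures have the same optimal factor, and it suffices to treat the squared distance.

\begin{defn}\label{def:method}
An \emph{$s$-method} is a deterministic algorithm with input $x_0,\mu,L,s,N$. At step $k=1,\dots,N$ it chooses $y_k,v_k\in\R^d$ and $s_k\in(0,s]$ as functions of its input and the earlier answers. It then receives $f(y_k)$, $\nabla f(y_k)$, the point $x_k$ in \eqref{eq:fb}, and $g(x_k)$. Finally it outputs a point $\hat x$. The minimax error is
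\[
\mathcal R_N(s):=\inf_{s\text{-methods}}\ \sup_{d,\,f,\,g,\,x_0\ne x^\star}\ \frac{\|\hat x-x^\star\|^2}{\|x_0-x^\star\|^2}.
\]
\end{defn}

The next definition lists the parameters of our hard instances. The numbers $\alpha$ and $\beta$ will be the slopes of $f$ and $g$ in the newest direction found by the method. The numbers $p$ and $t$ will be their slopes in the older directions.

\begin{defn}\label{def:adm}
A tuple $(\rho;\alpha,\beta,p,t)$ is \emph{admissible} if $\rho\in[0,1]$, $0\le p\le\alpha$, $0\le t\le\beta$, $p+t=\mu$, and
\begin{equation}\label{eq:adm}
\eps\alpha\ge p+\frac{\alpha(\alpha-p)}{L-t},\qquad
\eps\beta\ge t+s(\alpha+\beta)(\beta-t).
\end{equation}
Let $\rho_s$ be the largest $\rho$ in an admissible tuple. An admissible tuple with $\rho>0$ is \emph{critical} if both relations in \eqref{eq:adm} are equalities and
\begin{equation}\label{eq:crit}
\eps(L-t)=2\alpha-p+s(L-t+\alpha)(\beta-t),\qquad \eps=s(\alpha+2\beta-t).
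\end{equation}
Its \emph{weight} is $m:=1+\ell(p+\alpha)=\ell(L-t+\alpha)$.
\end{defn}

For $\alpha>0$ and for $\beta>0$ respectively, the two inequalities \eqref{eq:adm} read
\begin{equation}\label{eq:ratios}
\rho\le\rho_f:=\Big(1-\frac p\alpha\Big)\Big(1-\frac\alpha{L-t}\Big),\qquad
\rho\le\rho_g:=\Big(1-\frac t\beta\Big)\big(1-s(\alpha+\beta)\big).
\end{equation}
Admissible tuples satisfy $\alpha\le\mu+L$ and $\beta\le\mu+1/s$, so they form a compact set. Adding the inequalities \eqref{eq:adm} gives $\eps(\alpha+\beta)\ge\mu$, so $\rho<1$. The tuple
\begin{equation}\label{eq:smooth}
\big((1-\sqrt q)^2;\ \sqrt{\mu L},\ 0,\ \mu,\ 0\big)
\end{equation}
is admissible for every $s$. Hence $\rho_s$ is well defined and $(1-\sqrt q)^2\le\rho_s<1$.

\section{Two inequalities for forward--backward steps}\label{sec:ineq}

The pivotal inequality adds the information on $f$ and $g$ with equal weights. In this section we keep the two apart. With a step \eqref{eq:fb} we associate
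\[
a_k=\nabla f(y_k)-\mu y_k,\qquad b_k=\frac{v_k-x_k}{s_k}-\nabla f(y_k)\in\partial g(x_k),\qquad u_k=y_k-\ell a_k,
\]
and the pairs $\bc_k=(a_k,b_k)$ and $\bw_k=(u_k,x_k)$. The index $\star$ denotes the same quantities for $y_\star=v_\star=x_\star=x^\star$. Matrices of size $2\times2$ act on pairs blockwise. For $m>0$ put
\begin{equation}\label{eq:matrices}
M=\begin{pmatrix}1&0\\0&m\end{pmatrix},\quad
Q=\frac1\mu\begin{pmatrix}1+\mu\ell&1\\1&1\end{pmatrix},\quad
T=\begin{pmatrix}\ell&0\\s&s\end{pmatrix},\quad
S=\frac{MQ+QM}2 .
\end{equation}
Since $a_\star+b_\star=-\mu x^\star$, we have $\bw_\star=-Q\bc_\star$. Define the potential energy by
\[
\Epot(k)=\psi_k-\psi_\star-\ip{\bc_\star}{M(\bw_k-\bw_\star)},\qquad
\psi_k=f(y_k)-\frac\mu2\|y_k\|^2-\frac\ell2\|a_k\|^2+m\,g(x_k).
\]

\begin{lemma}\label{lem:pot}
For any sequence of steps, any $m>0$ and any $\rho\in[0,1]$,
\begin{gather}
0\le\Epot(k)\le\ip{\bc_k-\bc_\star}{M(\bw_k-\bw_\star)},\label{eq:pot1}\\
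\Epot(k+1)-\rho\,\Epot(k)\le\ip{\bc_{k+1}-\bc_\star}{M(\bw_{k+1}-\rho\bw_k-\eps\bw_\star)}.\label{eq:pot2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $i,j\in\{\star,1,2,\dots\}$. For $\phi=f-\frac\mu2\|\cdot\|^2$, Theorem~\ref{thm:basic}(a) rearranges to
\[
\phi(y_j)-\frac\ell2\|a_j\|^2\ge\phi(y_i)-\frac\ell2\|a_i\|^2+\ip{a_i}{u_j-u_i}.
\]
Adding $m$ times the inequality $g(x_j)\ge g(x_i)+\ip{b_i}{x_j-x_i}$ gives
\[
\Epot(i)-\Epot(j)\le\ip{\bc_i-\bc_\star}{M(\bw_i-\bw_j)} .
\]
The cases $(i,j)=(\star,k)$ and $(k,\star)$ are \eqref{eq:pot1}. The cases $(k+1,k)$ and $(k+1,\star)$, with weights $\rho$ and $\eps$, add up to \eqref{eq:pot2}.
\end{proof}

The second inequality is algebraic. Fix $\rho$. For arbitrary $\omega=(\alpha,\beta,p,t)\in\R^4$, put $\xi=(p+t)/\mu$ and $\eta=\xi+\ell p$, and define the quadratic forms
\[
J_f=(p-\eps\alpha)\eta+\ell\alpha(\alpha-p),\qquad
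J_g=(t-\eps\beta)\xi+s(\alpha+\beta)(\beta-t),\qquad J=J_f+mJ_g .
\]
In terms of $\be=(p,t)$ and $\bd=-(\alpha,\beta)$, we have $Q\be=(\eta,\xi)$ and
\begin{equation}\label{eq:J}
J=J(\be,\bd)=\ip{\be+\eps\bd}{MQ\be}+\ip{\be+\bd}{MT\bd}.
\end{equation}
When $\xi=1$ we have $\eta=\ell(L-t)$. In that case \eqref{eq:adm} says $J_f\le0$ and $J_g\le0$. With $m$ held fixed at the weight of the tuple, \eqref{eq:crit} says $\partial_\alpha J=\partial_\beta J=0$.

Let $\partial_0$ denote the derivative in the direction $(1,-1,1,-1)$, which corresponds to moving a linear function between $f$ and $g$. Direct differentiation gives
\begin{equation}\label{eq:shift}
\partial_0J_f=\rho(\eta+\ell\alpha),\qquad\partial_0J_g=-\rho\,\xi .
\end{equation}
The directions of $\partial_\alpha$, $\partial_\beta$ and $\partial_0$ span the hyperplane $\{\xi=0\}$.

\begin{lemma}\label{lem:psd}
Let $s\le2/L$, and let $(\rho;\omega_0)$ be a critical tuple with weight $m$. Then $J\ge0$ on $\R^4$. Moreover, $S$ is positive definite, and $\ip{\be}{S\be}\ge\frac{m\mu}2\xi^2$ for all $\be\in\R^2$.
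\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
Write $\omega_0=(\alpha_0,\beta_0,p_0,t_0)$. At this point $J$, $\partial_\alpha J$ and $\partial_\beta J$ vanish. By \eqref{eq:shift} and the definition of $m$, so does $\partial_0J$. Every vector in $\R^4$ has the form $\lambda\omega_0+\omega$ with $\xi(\omega)=0$, and then $J(\lambda\omega_0+\omega)=J(\omega)$. It therefore suffices to consider $\xi=0$. There $t=-p$ and $\eta=\ell p$, so the inequality $AB\ge-(A-B)^2/4$ yields
\[
J=\ell\big[(\alpha-p)^2+\rho\,\alpha p\big]+ms(\alpha+\beta)(p+\beta)\ge\frac{3\ell-ms}4(\alpha-p)^2 .
\]
The second equation in \eqref{eq:crit} gives $s\alpha_0\le1$. Hence $ms/\ell=s(L-t_0+\alpha_0)\le3$, and $J\ge0$.

At $\omega_0$ we also have $J_f=0$ and $\partial_\alpha J_f=-ms(\beta_0-t_0)\le0$. The identity $\alpha\,\partial_\alpha J_f-J_f=\ell\alpha^2-p\eta$ then gives $\ell\alpha_0^2\le p_0(1+\ell p_0)$. Consequently
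\[
\frac{(m-1)^2}{\ell}=\ell(p_0+\alpha_0)^2\le p_0\big(1+2\ell(p_0+\alpha_0)\big)\le2m\mu .
\]
Both claims about $S$ now follow from
\begin{equation}\label{eq:S}
\ip{\be}{S\be}=m\mu\xi^2-(m-1)p\xi+\ell p^2
=\ell\Big(p-\frac{m-1}{2\ell}\xi\Big)^2+\Big(m\mu-\frac{(m-1)^2}{4\ell}\Big)\xi^2 .
\end{equation}
\end{proof}

To apply Lemma~\ref{lem:psd}, we need critical tuples to exist.

\begin{lemma}\label{lem:exist}
If $0<s<s^\star$, then $\rho_s>(1-\sqrt q)^2$, and every admissible tuple with $\rho=\rho_s$ is critical. If $s=s^\star$, then the tuple \eqref{eq:smooth} is critical.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The tuple \eqref{eq:smooth} gives equality in \eqref{eq:adm}. For it, \eqref{eq:crit} reads $\eps L=2\sqrt{\mu L}-\mu$ and $\eps=s\sqrt{\mu L}$, with $\eps=2\sqrt q-q$. Both hold at $s=s^\star$.

Now let $s<s^\star$, which implies $\mu s<1$. We first exclude $t=0$ and $p=0$ at a maximizer.
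\begin{itemize}
\item[\textbf{(1)}] If $t=0$, then $\rho\le(1-\mu/\alpha)(1-\alpha/L)\le\rho':=(1-\sqrt q)^2$. To do better, take $\alpha=\sqrt{\mu L}$, $\beta=\delta$, $t=\delta^2$ and $p=\mu-t$. As $\delta\downarrow0$, $\rho_g$ tends to $1-s\sqrt{\mu L}$, which exceeds $\rho'$ because $s<s^\star$. At $t=0$, $\rho_f$ equals $\rho'$ and has derivative $(1-\sqrt q)(1-q)/\alpha>0$ in $t$. So $\rho_s>\rho'$ by \eqref{eq:ratios}.

\item[\textbf{(2)}] If $p=0$, then $\rho\le(1-\mu/\beta)(1-s\beta)\le\rho'':=(1-\sqrt{\mu s})^2$. To do better, choose $\lambda$ with $\sqrt{\mu s}<\lambda<1-\rho''$, which is possible because $\mu s<1$. Take $\beta=\sqrt{\mu/s}$, $\alpha=\delta$, $p=\lambda\delta$ and $t=\mu-p$. As $\delta\downarrow0$, $\rho_f$ tends to $1-\lambda>\rho''$. At $\delta=0$, $\rho_g$ equals $\rho''$ and has derivative $(1-\sqrt{\mu s})(\lambda-\sqrt{\mu s})/\beta>0$ in $\delta$. So $\rho_s>\rho''$.

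\item[\textbf{(3)}] A maximizer thus has $p,t>0$. Since $\rho_s>0$, \eqref{eq:ratios} forces $\alpha>p$ and $\beta>t$. The only inequality constraints that can be active are therefore $J_f\le0$ and $J_g\le0$. The Fritz John conditions provide $m_f,m_g\ge0$, not both zero, such that $m_fJ_f=m_gJ_g=0$ and the derivatives $\partial_\alpha,\partial_\beta,\partial_0$ of $m_fJ_f+m_gJ_g$ vanish. By \eqref{eq:shift}, $m_g=m_f\big(1+\ell(p+\alpha)\big)$. Both multipliers are thus positive, and their ratio is the weight $m$. Hence $J_f=J_g=0$ and \eqref{eq:crit} holds.\qedhere
\end{itemize}
\end{proof}

\section{Lower bounds for the linear rate}\label{sec:lower}

Both lower bounds use one family of piecewise affine functions. Fix $\rho\in(0,1)$, $N\ge1$ and orthonormal vectors $n_1,\dots,n_{N+1}$. Set
\[
\lambda_j=\rho^{(j-1)/2}\quad(j\le N),\qquad\lambda_{N+1}=\sqrt{\rho^N/\eps},\qquad x^\star=\sum_{j=1}^{N+1}\lambda_jn_j .
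\]
Then $\|x^\star\|^2=1/\eps$, so
\begin{equation}\label{eq:far}
\hat x\perp n_{N+1}\quad\Longrightarrow\quad\|\hat x-x^\star\|^2\ge\rho^N\|x^\star\|^2 .
\end{equation}
Given $0\le p\le\alpha$ and $\eta>0$, let
\[
c_j=-p\sum_{i<j}\lambda_in_i-\alpha\lambda_jn_j\quad(j\le N),\qquad c_{N+1}=-px^\star,\qquad
\varphi_k(w)=\max_{j\le k}\ip{c_j}{w-\eta x^\star}.
\]
We call $\varphi=\varphi_{N+1}$ the \emph{chain with parameters} $(p,\alpha,\eta)$, and $\varphi_k$ its $k$th truncation. All pieces vanish at $\eta x^\star$, so $-px^\star\in\partial\varphi(\eta x^\star)$.

\begin{lemma}\label{lem:chain}
Suppose $\Delta:=\eps\alpha-p\ge0$, and let $1\le k\le N$. The function $\varphi_k$ depends on the orthonormal vectors only through $n_1,\dots,n_k$. Each of its subgradients $c$ lies in their span and satisfies $-\ip c{n_k}\le\alpha\lambda_k$. If $w\perp n_{k+1},\dots,n_{N+1}$, then
\begin{equation}\label{eq:chain}
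0\le\varphi(w)-\varphi_k(w)\le\big[(\alpha-p)\lambda_k\ip w{n_k}-\eta\Delta\lambda_k^2\big]_+ .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Summing a geometric series gives
\[
-\ip{c_j}{x^\star}=\frac{p+\Delta\rho^{j-1}}\eps\quad(j\le N),\qquad-\ip{c_{N+1}}{x^\star}=\frac p\eps .
\]
These numbers do not depend on the choice of the vectors $n_i$, which proves the first claim. The second holds because subgradients of $\varphi_k$ are convex combinations of $c_1,\dots,c_k$. For $j>k$, the formulas above give $\ip{c_j-c_k}{x^\star}\ge\Delta\lambda_k^2$, while $\ip{c_j-c_k}w=(\alpha-p)\lambda_k\ip w{n_k}$. Comparing piece $j$ with piece $k$ proves \eqref{eq:chain}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $s>0$, $N\ge1$ and $d\ge3N+2$. For every $s$-method started at $x_0=0$, there are $f\in\mathcal S^1_{\mu,L}$ and $g\in\mathcal F^0$ with $x^\star\ne x_0$ and
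\[
\|\hat x-x^\star\|^2\ge\rho_s^N\|x_0-x^\star\|^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take an admissible tuple with $\rho=\rho_s$, and put $\eta=1+\ell p=\ell(L-t)$.
\begin{itemize}
\item[\textbf{(1)}] \emph{The instance.} Let $h$ and $g$ be the chains with parameters $(p,\alpha,\eta)$ and $(t,\beta,1)$, built on the same vectors $n_j$. By \eqref{eq:adm}, Lemma~\ref{lem:chain} applies to both. Define
\[
f(y)=\frac\mu2\|y\|^2+\min_u\Big\{h(u)+\frac1{2\ell}\|u-y\|^2\Big\},
\]
and define $f_k$ in the same way from $h_k$. Theorem~\ref{thm:basic}(b) shows that $f\in\mathcal S^1_{\mu,L}$. Since $(x^\star-\eta x^\star)/\ell=-px^\star\in\partial h(\eta x^\star)$, we have $\nabla f(x^\star)=(\mu-p)x^\star=tx^\star$. Also $-tx^\star\in\partial g(x^\star)$. So $x^\star$ minimizes $f+g$.

\item[\textbf{(2)}] \emph{The directions.} Run the method. After its $k$th query, choose a unit vector $n_k$ orthogonal to $n_1,\dots,n_{k-1}$ and to all $y_i,v_i$ with $i\le k$. Answer the query using $(f_k,g_k)$, which is now determined. At the end, choose $n_{N+1}$ orthogonal to all the earlier $n_i,y_i,v_i$ and to $\hat x$. The dimension allows these choices.

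\item[\textbf{(3)}] \emph{Consistency.} We check that these are also the answers for $(f,g)$. Note that $y_k,v_k\perp n_j$ for all $j\ge k$.

Let $u=\prox_{\ell h_k}(y_k)=y_k-\ell a$, where $a\in\partial h_k(u)$. By Lemma~\ref{lem:chain}, $u\perp n_j$ for $j>k$, and $\ip u{n_k}\le\ell\alpha\lambda_k$. The first inequality in \eqref{eq:adm} says $\ell\alpha(\alpha-p)\le\eta(\eps\alpha-p)$, so \eqref{eq:chain} gives $h(u)=h_k(u)$. Because $h\ge h_k$ everywhere, it follows that $u=\prox_{\ell h}(y_k)$. Thus $f$ and $f_k$ have the same value and gradient at $y_k$.

The point returned is $x_k=v_k-s_k(\mu y_k+a+b)$, where $b\in\partial g_k(x_k)$. Again $x_k\perp n_j$ for $j>k$, and $\ip{x_k}{n_k}\le s(\alpha+\beta)\lambda_k$. The second inequality in \eqref{eq:adm} and \eqref{eq:chain} give $g(x_k)=g_k(x_k)$. Because $g\ge g_k$ everywhere, $x_k$ is also the proximal point for $g$.
\end{itemize}
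The method therefore outputs $\hat x$ on $(f,g)$, and \eqref{eq:far} completes the proof.
\end{proof}

We turn to the pivotal inequality. Consider a step $x=\prox_{\tau g}(v-\tau\nabla f(y))$ of any size $\tau>0$. Adding the smoothness and strong convexity inequalities of $f$ at $y$ to the subgradient inequality of $g$ at $x$ gives
\begin{equation}\label{eq:piv2}
\Phi(x)\le\Phi(w)+\ip{\frac{v-x}\tau}{x-w}+\frac L2\|x-y\|^2-\frac\mu2\|w-y\|^2\qquad\text{for all }w .
\end{equation}
For $v=y$ and $\tau=s$, this is \eqref{eq:pivotal}. A \emph{pivotal oracle} for a $\mu$-strongly convex function $\Phi$ is any map $(y,v,\tau)\mapsto(x,\Phi(x))$ that satisfies \eqref{eq:piv2}. A convergence proof that uses only \eqref{eq:piv2} and the strong convexity of $\Phi$ remains valid when the steps are answered by such an oracle.

\begin{theorem}\label{thm:piv}
Let $d\ge3N+2$. For every deterministic method that starts at $x_0=0$ and makes $N$ queries, there are a $\mu$-strongly convex $\Phi$ with $x^\star\ne x_0$ and a pivotal oracle for $\Phi$ such that
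\[
\|\hat x-x^\star\|^2\ge\rpiv^N\|x_0-x^\star\|^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:piv}]
The number $\rho=\rpiv$ solves $\eps^2=2\ell\mu\rho$. Let $\varphi$ be the chain with parameters $(\mu,\ \mu+\eps/\ell,\ 1)$, so that $\Delta=\eps^2/\ell-\rho\mu=\eps^2/(2\ell)$. Put $\Phi=\frac\mu2\|\cdot\|^2+\varphi$, whose minimizer is $x^\star$.

Given a query $(y,v,\tau)$, let $k$ be the least index with $y,v\perp n_k,\dots,n_{N+1}$, or $k=N+1$ if there is none. Answer with
\[
x=\prox_{\tau\varphi_k}(v-\tau\mu y)=v-\tau(\mu y+c),\qquad c\in\partial\varphi_k(x).
\]
If $k\le N$, then \eqref{eq:chain} gives
\[
\varphi(x)-\varphi_k(x)\le\frac1\ell\Big[\eps\lambda_k\ip x{n_k}-\frac{\eps^2\lambda_k^2}2\Big]_+\le\frac{\ip x{n_k}^2}{2\ell}\le\frac{L-\mu}2\|x-y\|^2 .
\]
If $k=N+1$, the left side is zero. In both cases, $\varphi(w)\ge\varphi_k(x)+\ip c{w-x}$ implies
\[
\Phi(w)-\Phi(x)\ge\frac\mu2\big(\|w\|^2-\|x\|^2\big)+\ip c{w-x}-\frac{L-\mu}2\|x-y\|^2 .
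\]
Since $\|w\|^2-\|x\|^2=\|w-y\|^2-\|x-y\|^2+2\ip y{w-x}$, this is \eqref{eq:piv2}.

Now choose the vectors $n_j$ as in step (2) of the previous proof. The $i$th query has $k\le i$, and $k$, $x$ and $\Phi(x)$ are all determined by $n_1,\dots,n_i$. So the construction is consistent, and \eqref{eq:far} applies.
\end{proof}

The Lyapunov analysis of \citet[Lemma 4]{ushiyama} gives squared distance $O(\rpiv^N)$ using only \eqref{eq:piv2} and strong convexity. The factor in Theorem~\ref{thm:piv} is therefore exact.

\section{Optimal linear convergence}\label{sec:upper}

We now construct a method that matches Theorem~\ref{thm:lower}. Let $s\le2/L$, and suppose that a critical tuple with factor $\rho$ and weight $m$ is given. With the matrices \eqref{eq:matrices}, define the $2\times2$ gain
\[
K=\tfrac12S^{-1}(\eps QM+MT).
\]
The method keeps an estimate $\bar\bc_k=(\bar a_k,\bar b_k)$ of $\bc_\star$. It begins with one ISTA step, $y_1=v_1=x_0$, and sets $\bar\bc_1=(a_1,-\nabla f(x_0))$. For $k\ge1$ it computes
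\begin{equation}\label{eq:method}
\left\{
\begin{aligned}
z_k&=-(\bar a_k+\bar b_k)/\mu,\\
y_{k+1}&=\rho\big(y_k-\ell(a_k-\bar a_k)\big)+(1-\rho)z_k,\\
v_{k+1}&=\rho x_k+(1-\rho)z_k+\mu s\,(y_{k+1}-z_k),\\
x_{k+1}&=\prox_{sg}\big(v_{k+1}-s\nabla f(y_{k+1})\big),\\
\bar\bc_{k+1}&=\bar\bc_k+K(\bc_{k+1}-\bar\bc_k).
\end{aligned}
\right.
\end{equation}
Each iteration uses one gradient and one proximal evaluation, and $z_k$ is available after $k$ steps. The Lyapunov function is
\[
\mathcal E(k)=\Epot(k)+\|\bar\bc_k-\bc_\star\|_S^2,\qquad\|\be\|_S^2:=\ip{\be}{S\be}.
\]

\begin{theorem}\label{thm:upper}
For all $f\in\mathcal S^1_{\mu,L}$, $g\in\mathcal F^0$ and $k\ge1$, the method \eqref{eq:method} satisfies $\mathcal E(k+1)\le\rho\,\mathcal E(k)$ and
\[
\|z_k-x^\star\|^2\le\frac{1+4sL}{2\mu s}\,\rho^{k-1}\|x_0-x^\star\|^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Formulas \eqref{eq:J} and \eqref{eq:S} and Lemma~\ref{lem:psd} extend to pairs of vectors by summing over coordinates. Put $\be=\bar\bc_k-\bc_\star$ and $\bd=\bc_{k+1}-\bar\bc_k$.
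\begin{itemize}
\item[\textbf{(1)}] \emph{The potential energy.} From \eqref{eq:method},
\begin{align*}
u_{k+1}&=\rho u_k+\eps(z_k-\ell\bar a_k)-\ell(a_{k+1}-\bar a_k),\\
x_{k+1}&=\rho x_k+\eps z_k-s(a_{k+1}-\bar a_k+b_{k+1}-\bar b_k).
\end{align*}
That is, $\bw_{k+1}=\rho\bw_k-\eps Q\bar\bc_k-T\bd$. Using $\bw_\star=-Q\bc_\star$ in \eqref{eq:pot2}, and then \eqref{eq:J}, we get
\[
\Epot(k+1)-\rho\,\Epot(k)\le-\ip{\be+\bd}{M(\eps Q\be+T\bd)}=\rho\|\be\|_S^2-J(\be,\bd).
\]

\item[\textbf{(2)}] \emph{The estimation error.} By the choice of $K$, we have $J(\be,\bd)=\|\be\|_S^2+2\ip{\be}{SK\bd}+\ip{\bd}{MT\bd}$. Completing the square and using $J\ge0$ gives
\[
J(\be,\bd)=\|\be+K\bd\|_S^2+J(-K\bd,\bd)\ge\|\bar\bc_{k+1}-\bc_\star\|_S^2 .
\]
Together with step (1), this proves $\mathcal E(k+1)\le\rho\,\mathcal E(k)$.

\item[\textbf{(3)}] \emph{The initial value.} Let $D=x_0-x^\star$, $a=a_1-a_\star$ and $b=b_1-b_\star$. By \eqref{eq:pot1} and \eqref{eq:S},
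\begin{align*}
\Epot(1)&\le\ip a{D-\ell a}+m\ip b{x_1-x^\star},\\
\|\bar\bc_1-\bc_\star\|_S^2&=m\mu\|D\|^2+(m-1)\ip aD+\ell\|a\|^2 .
\end{align*}
We have $\ip aD\le(L-\mu)\|D\|^2$. By Theorem~\ref{thm:basic}(c),
\[
4s\ip b{x_1-x^\star}\le\|x_1-x^\star+sb\|^2=\|D-s(\nabla f(x_0)-\nabla f(x^\star))\|^2\le\|D\|^2 .
\]
Hence $\mathcal E(1)\le m\big(L+\frac1{4s}\big)\|D\|^2$.
\end{itemize}
The two components of $\bar\bc_k-\bc_\star$ add up to $\mu(x^\star-z_k)$. So \eqref{eq:pot1} and Lemma~\ref{lem:psd} give $\mathcal E(k)\ge\frac{m\mu}2\|z_k-x^\star\|^2$, and the bound follows.
\end{proof}

Combining the upper and lower bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $s>0$ and $\bar s=\min\{s,s^\star\}$.
\begin{itemize}
\item[(a)] For every $N\ge1$,
\[
\rho_s^N\le\mathcal R_N(s)\le\frac{1+4\bar sL}{2\mu\bar s}\,\rho_s^{N-1}.
\]
\item[(b)] $\rho_s=(1-\sqrt q)^2$ if $s\ge s^\star$, and $\rho_s>(1-\sqrt q)^2$ otherwise.
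\item[(c)] If $q\le sL\le2$ and $\hat s:=s-s^2L/4$, then
\[
1-2\sqrt{\mu\hat s}\le\rho_s\le1-2\sqrt{\mu\hat s}+4\mu\hat s .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in (a) is Theorem~\ref{thm:lower}. For $s<s^\star$, the rest of (a) and (b) follows from Lemma~\ref{lem:exist} and Theorem~\ref{thm:upper}. For $s\ge s^\star$, run \eqref{eq:method} with step $s^\star$ and the tuple \eqref{eq:smooth}. This gives $\rho_s^N\le\mathcal R_N(s)\le C(1-\sqrt q)^{2(N-1)}$ for all $N$, where $C$ is the constant in (a). Hence $\rho_s=(1-\sqrt q)^2$, and (a) and (b) hold.

For the lower estimate in (c), we may assume $\eps:=2\sqrt{\mu\hat s}<1$. Put
\[
\gamma=\sqrt{\mu/\hat s},\qquad\alpha=\frac{sL\gamma}2,\qquad\beta=\gamma-\alpha,\qquad p=\alpha\Big(\eps-\frac\alpha L\Big),\qquad t=\beta(\eps-s\gamma).
\]
Here $\eps-s\gamma=s\beta\ge0$ and $\eps-\alpha/L=s\beta+s\gamma/2$. Thus $0\le p\le\alpha$ and $0\le t\le\beta$, and $p+t=\eps\gamma-\hat s\gamma^2=\mu$. The second inequality in \eqref{eq:adm} holds because $\eps\beta=t+s\gamma\beta$. The first reduces to $t/L\le p/\alpha$. From $s\beta^2=t\le\mu\le sL^2$ we get $\beta\le L$, so $t/L\le s\beta\le p/\alpha$. The tuple is admissible, and $\rho_s\ge1-2\sqrt{\mu\hat s}$.

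For the upper estimate, take an admissible tuple with $\rho=\rho_s$. Let $A=\alpha-p$ and $\Gamma=\alpha+\beta-\mu$. Adding the inequalities \eqref{eq:adm} gives
\[
(1-\rho_s)(\mu+\Gamma)\ge\mu+\frac{A^2}L+s\Gamma(\Gamma-A)=\mu+\hat s\Gamma^2+\frac1L\Big(A-\frac{sL\Gamma}2\Big)^2 .
\]
So $(1-\rho_s)\Gamma\ge\rho_s\mu+\hat s\Gamma^2$, and $\Gamma>0$. It follows that
\[
1-\rho_s\ge2\sqrt{\mu\hat s\rho_s}\ge2\rho_s\sqrt{\mu\hat s}\ge2\sqrt{\mu\hat s}-4\mu\hat s.\qedhere
\]
\end{proof}

At the usual step size of ISTA and FISTA, the parameters have a simple algebraic description.

\begin{corollary}\label{cor:oneoverL}
There are $r,\nu>0$ with
\[
r^2+3r\nu+3\nu^2=1,\qquad\nu^2(3+r\nu)=q .
\]
For any such pair,
\[
\rho_{1/L}=r^2=1-\sqrt{3q}+O(q),\qquad(1-\sqrt q)^2<\rho_{1/L}<\rpiv .
\]
The method \eqref{eq:method} with $s=1/L$, $\rho=r^2$ and $m=(1+r\nu+\nu^2)/(1-q)$ satisfies
\[
\Phi(P_s(z_k))-\Phi(x^\star)\le\frac{5L}{4q}\,\rho^{k-1}\|x_0-x^\star\|^2,\qquad
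\|G_s(z_k)\|^2\le\frac{10L^2}{q}\,\rho^{k-1}\|x_0-x^\star\|^2 .
\]
No $(1/L)$-method guarantees a smaller factor for either quantity.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:oneoverL}]
Along the arc of the ellipse from $(r,\nu)=(1,0)$ to $(0,1/\sqrt3)$, the quantity $\nu^2(3+r\nu)$ passes from $0$ to $1$. So a solution exists. By scaling, take $L=s=1$. Set $\rho=r^2$ and
\[
\alpha=\nu(r+2\nu),\qquad\beta=\nu(r+\nu),\qquad p=\nu^2(2+r\nu),\qquad t=\nu^2 .
\]
Then $p+t=q$, and
\[
\alpha-p=r\nu(1-t),\quad1-t-\alpha=r(r+2\nu),\quad\beta-t=r\nu,\quad1-\alpha-\beta=r(r+\nu).
\]
Hence $\rho_f=\rho_g=r^2$. Both sides of the first equation in \eqref{eq:crit} equal $3r\nu+2\nu^2+r^2\nu^2$. Both sides of the second equal $3\nu(r+\nu)$. The tuple is therefore critical, with the stated weight.

Theorems~\ref{thm:lower} and~\ref{thm:upper} now give $\rho_{1/L}\le r^2$, and admissibility gives equality. The expansion and the strict lower bound come from Theorem~\ref{thm:main}. The claims on the objective value and on $G_s$ follow from \eqref{eq:criteria}.

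Finally, $1-q=r(r+3\nu-\nu^3)\ge r(r+\nu)$ and $(r+\nu)^3=r+\nu^3$. Thus
\[
\frac{(1-\rho)^2}{\rho}\,(1-q)\ge\frac{9\nu^2(r+\nu)^3}{r}\ge9\nu^2>2q .
\]
The left side is decreasing in $\rho\in(0,1)$ and equals $2q$ at $\rpiv$. So $\rho<\rpiv$.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}

We have determined the optimal linear rate of forward--backward methods as a function of the largest step they may take. Write the factor as $1-\sqrt{cq}+O(q)$. The pivotal inequality can prove $c=2$ and no more, steps of size $1/L$ allow exactly $c=3$, and steps of size $s^\star$ allow $c=4$. At high accuracy and small $q$, the method \eqref{eq:method} with $s=1/L$ needs $\sqrt{2/3}\approx0.82$ times as many iterations as the previous best guarantee for that step size. Every method with such steps needs, in the worst case, at least $2/\sqrt3\approx1.15$ times as many iterations as an optimal method with longer steps.

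The factor $\rho_s$ is exact, but we have not optimized the constant in Theorem~\ref{thm:main}(a). The lower bounds concern deterministic methods in a dimension that grows with $N$. Their hard instances are not least-squares problems, so faster rates remain possible for the $\ell_1$-regularized model. Like other optimal methods, \eqref{eq:method} requires $\mu$. It also uses two base points and treats the gradient and the subgradient separately. Theorem~\ref{thm:lower} applies in particular to methods that see only $G_s$, and we do not know whether such methods can attain $\rho_s$ for $s\le1/L$.

\end{document}
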